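\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\C}{{\mathbb C}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\vx}{{\bm x}}
\DeclareMathOperator{\Poly}{Poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Aut}{Aut}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}


\begin{document}
\title[Fourier phase retrieval from small integer data]{A quasi-polynomial algorithm for Fourier phase retrieval from small integer data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang and Xu proved that it is NP-hard to recover a signal $\vx\in\C^N$ from its Fourier magnitude and its first entry. They reduce from Product Partition, which is NP-complete in the strong sense. We show that phase retrieval does not inherit this strong hardness, unless every problem in $\mathcal{NP}$ has a quasi-polynomial algorithm. If the autocorrelation consists of Gaussian integers with $L$ bits, then for every $\delta>0$ one can decide whether a solution exists, and identify one, in time $\exp(L^{1+\delta}\polylog N)$. No assumption is made on the signal, whose entries may be irrational. Under the Exponential Time Hypothesis the exponent of $L$ cannot be taken below $1$. We also prove the converse of the theorem of Huang and Xu: if $\mathcal P=\mathcal{NP}$, then a linear algorithm exists for exact rational data. The main tools are the height bound of Amoroso and David and the classification of finite simple groups.
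\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem setup}
The Fourier intensity of $\vx=(x(0),\ldots,x(N-1))\in\C^N$ is
\begin{equation}\label{eq:R}
R(\omega)=\Big|\sum_{k=0}^{N-1}x(k)e^{-i\omega k}\Big|^2=\sum_{|k|<N}r(k)e^{-i\omega k},
\end{equation}
where $r(k)=\sum_l\overline{x(l)}x(l+k)$ is the autocorrelation. Fourier phase retrieval asks for $\vx$ given $R$. Exponentially many signals can share one intensity, but almost every signal is determined once $x(0)$ is also known \cite{BP15,BP18}.

Huang and Xu \cite{HX} showed that this uniqueness does not give an efficient method. They call an algorithm \emph{linear} if it reaches precision $\epsilon$ in $\Poly(N)\log(1/\epsilon)$ steps of polynomial cost, and they proved that a linear algorithm for recovering $\vx$ from $R$ and $x(0)$ would imply $\mathcal P=\mathcal{NP}$. Their starting point is Product Partition, which stays NP-complete when its $N$ integers are bounded by $\Poly(N)$ \cite{NBCK}. The reduction multiplies these integers together, however, and the resulting autocorrelation is exponentially large in $N$. This leads to the question studied here:

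\smallskip
\emph{Is Fourier phase retrieval with a known first entry NP-hard in the strong sense? How does its complexity depend on the number of digits in the data?}

\subsection{Earlier work}
The signals with a given intensity are obtained by choosing one zero from each of $N-1$ pairs \cite{BP15}. The minimum phase choice can be found by convex optimization \cite{HES}. NP-hardness results for other phaseless measurements appear in \cite{FMNW,PS}.

If the \emph{signal} has integer entries, only unions of irreducible factors over $\Q$ can be chosen. Rosenblatt and Seymour \cite{RS} used factorization to describe the ambiguities in this setting, and Lemke and Werman \cite{LW} obtained a pseudo-polynomial algorithm from it. This method does not apply when only the \emph{data} are integers, because a solution may take any part of the zeros of an irreducible factor (Remark \ref{re:ex}).

For general signals, the value of $x(0)$ imposes a subset sum equation on the logarithms of the moduli of the zeros. Rounding these logarithms finds a choice that nearly satisfies the equation, but it may be far from every choice that satisfies it exactly. To our knowledge, all previous guarantees for general signals are exponential in $N$, however small the data are.

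\subsection{Our contributions}
We count bit operations and consider exact data. Rational data reduce to the following form by scaling.
\begin{enumerate}
\item[] \textbf{Fourier phase retrieval}: Given $r(0),\ldots,r(N-1)\in\Z[i]$ defining a nonzero $R\ge0$, and given $x_0\in\Q(i)$, decide whether some $\vx\in\C^N$ satisfies \eqref{eq:R} and $x(0)=x_0$. If so, output a vector within distance $\epsilon$ of such an $\vx$.
\end{enumerate}
Let $b$ be the bit length of $x_0$, and put
\[
L:=2\log(2r(0)).
\]
Since $|r(k)|\le r(0)$, every $r(k)$ has $O(L)$ bits. Our main result is the following.

\begin{theorem}\label{th:main}
For every $\delta>0$ there are a constant $C$ and a deterministic algorithm which solves Fourier phase retrieval in time
\[
\exp\big(CL^{1+\delta}(\log 2N)^C\big)\cdot\Poly\big(b+\log(1/\epsilon)\big).
\]
\end{theorem}

For data of size $\Poly(N)$ this time is quasi-polynomial. Hence the problem is not NP-hard in the strong sense, unless all of $\mathcal{NP}$ can be solved in quasi-polynomial time. The dependence on $N$ stays subexponential as long as $L\le N^{c}$ with a fixed $c<1$. The second result shows that this range is essentially the best possible, and makes the theorem of \cite{HX} an equivalence.

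\begin{theorem}\label{th:np}
\begin{enumerate}
\item[(i)] Deciding whether a solution exists is NP-complete. Fourier phase retrieval can be solved in time $\Poly(N,L,b,\log(1/\epsilon))$ if and only if $\mathcal P=\mathcal{NP}$.
\item[(ii)] Under the Exponential Time Hypothesis, Theorem \ref{th:main} is false if $1+\delta$ is replaced by any constant less than $1$.
\end{enumerate}
\end{theorem}

The hardness in (i) is due to Huang and Xu. Membership in $\mathcal{NP}$ needs an argument, since a product of selected zeros can have exponentially large degree over $\Q$.

\begin{remark}\label{re:ex}
Let $M\ge2$ be a power of two, let $R(\omega)=|e^{iM\omega}-(15+20i)|^2$, and let $x_0=5$. Then $r(0)=626$ for every $M$. The solutions are obtained by reflecting exactly half of the zeros of $z^M-(15+20i)$ in the unit circle, so there are $\binom{M}{M/2}$ of them. None has all its entries in $\Q(i)$, because this polynomial is irreducible over $\Q(i)$.
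\end{remark}

The algorithm is a dynamic program pruned by linear algebra, of the kind used by Cunningham and Geelen \cite{CG}. The work lies in bounding its number of states. We sort the irreducible factors of the autocorrelation polynomial by the multiplicative rank of their zeros. When the rank is small, we prove a height gap which leaves few possible products. When it is large, we find Galois automorphisms that move few zeros up to roots of unity, and these control the relations among the zeros of all such factors at once.

Several ingredients have precedents. The bound of \cite{AD} is applied to conjugates in \cite{AD,AM}. Smyth \cite{Sm} used short cycles in a Galois group to restrict relations among conjugates. Heights of products of conjugates are estimated in \cite{Am,Je} when the Galois group is symmetric or alternating, whereas Lemma \ref{le:thin} allows any group.

\subsection{Organization}
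Section 2 rewrites the problem as a multiplicative equation and collects facts on heights and finite groups. Theorems \ref{th:main} and \ref{th:np} are proved in Sections 3 and 4. Section 5 lists some remaining questions.

\section{Preliminaries}

\subsection{Characterization of the solutions}
We have $r(N-1)=\overline{x(0)}x(N-1)$. If $x_0=0$, a solution exists exactly when $r(N-1)=0$, and one is obtained by shifting any signal of length $N-1$ with intensity $R$. If $x_0\ne0$ and $r(N-1)=0$, then $x(N-1)=0$ and we shorten the signal. So we assume $x_0\neq0$, $r(N-1)\ne0$ and $N\ge2$.

The zeros of $S(z):=\sum_{|k|<N}r(k)z^{N-1-k}$ form pairs $\gamma_j,1/\overline{\gamma_j}$ with $|\gamma_j|\ge1$, for $1\le j\le N-1$.

\begin{lemma}[{\cite[Theorem 2.4]{BP15}}]\label{le:BP}
The signals with intensity $R$ are exactly those with
\[
\sum_{k=0}^{N-1}x(k)z^{N-1-k}=e^{i\phi}|r(N-1)|^{1/2}\prod_{j=1}^{N-1}|\beta_j|^{-1/2}(z-\beta_j),
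\]
where $\phi$ is real and $\beta_j\in\{\gamma_j,1/\overline{\gamma_j}\}$.
\end{lemma}

Comparing leading coefficients, we must find signs $e_j\in\{\pm1\}$ such that
\begin{equation}\label{eq:prod}
\prod_j u_j^{e_j}=\tau,\qquad u_j:=\gamma_j\overline{\gamma_j},\quad \tau:=\frac{|x_0|^4}{|r(N-1)|^2}\in\Q.
\end{equation}
We omit the indices with $u_j=1$. Given the signs, numerical root finding produces $\vx$ in time $\Poly(N,L,b,\log(1/\epsilon))$. We represent algebraic numbers by minimal polynomials and isolating approximations. Sums, products and comparisons of a bounded number of them take polynomial time \cite{KLL}.

Let $\overline S$ be $S$ with conjugated coefficients, and put $F:=S\overline S\in\Z[z]$. Its degree is less than $n:=4N$, and all $\gamma_j$ and $\overline{\gamma_j}$ are among its roots. The Mahler measure $M(S)$ is the geometric mean of $R$, which is at most the arithmetic mean $r(0)$. Hence
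\begin{equation}\label{eq:MF}
\log M(F)\le L.
\end{equation}

\subsection{Heights}
Let $h$ be the absolute logarithmic Weil height.

\begin{theorem}[Amoroso--David {\cite[Th\'eor\`eme 1.6]{AD}}]\label{th:AD}
For every $j$ there is a constant $c_j$ such that multiplicatively independent algebraic numbers $\xi_1,\ldots,\xi_j$ generating a field of degree $D$ satisfy
\[
D\,h(\xi_1)\cdots h(\xi_j)\ge c_j^{-1}(\log 3D)^{-c_j}.
\]
\end{theorem}

The case $j=1$ is due to Dobrowolski \cite{Do}. In particular, a nonzero number of degree at most $D$ is a root of unity or has height $\gg D^{-2}$.

Let $K\subset\C$ be the splitting field of $F$ and $G$ its Galois group. We write the $\Q$-vector space $V:=K^\times\otimes\Q$ additively, and denote the class of $\xi$ by $[\xi]$. Thus $[\xi]=0$ exactly when $\xi$ is a root of unity. The height extends to $V$ by homogeneity. Both sides of \eqref{eq:prod} are positive, so \eqref{eq:prod} is equivalent to $\sum_je_j[u_j]=[\tau]$.

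Let $F_1$ be a primitive irreducible factor of $F$ which is not cyclotomic. The classes of its roots form a $G$-orbit $O\subset V\setminus\{0\}$. We call these sets \emph{root orbits}, and regard those of different factors as disjoint even if they share vectors. Put
\[
d:=|O|,\qquad \rho:=\dim\spn O,\qquad \mu:=\log M(F_1).
\]
Each $y\in O$ is the class of $f:=\deg(F_1)/d$ roots of $F_1$. Let $\xi_y$ be their product. Then
\[
[\xi_y]=fy,\qquad h(\xi_y)=\mu/d,\qquad \sigma\xi_y=\xi_{\sigma y}\quad(\sigma\in G).
\]
Fix an integer $t$. By Theorem \ref{th:AD}, if $P=(\log 3n)^c$ and $c$ is large in terms of $t$, then linearly independent $y_1,\ldots,y_j\in O$ with $j\le t$ satisfy
\begin{equation}\label{eq:AD}
|G\cdot(y_1,\ldots,y_j)|\,(\mu/d)^j\ge 1/P.
\end{equation}
In particular $\mu\ge1/P$. By \eqref{eq:MF} the sum of $\mu$ over all root orbits is at most $L$, so their number $q$ satisfies $q\le LP$.

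We also need an exact test for multiplicative relations. See Combot \cite{Co} for the computation of relations among the roots of a polynomial. We claim no novelty for the next statement, and give a short proof based on the quadratic height of \cite{FM}.

\begin{lemma}\label{le:test}
Suppose we are given nonzero algebraic numbers $\alpha_1,\ldots,\alpha_k$ and a finite set $\Sigma$ of primes outside which they are units. One can decide in polynomial time whether given Laurent monomials in the $\alpha_i$ are multiplicatively independent.
\end{lemma}

\begin{proof}
Let $K'$ be the Galois closure of $\Q(\alpha_1,\ldots,\alpha_k)$. Its degree $D$ is at most $2^{\Poly}$ in the input length. For $p\in\Sigma\cup\{\infty\}$ extend $|\cdot|_p$ to $K'$. On the group generated by the $\alpha_i$ consider the quadratic form
\[
\|\xi\|^2:=\frac1D\sum_{\sigma\in\mathrm{Gal}(K'/\Q)}\ \sum_{p\in\Sigma\cup\{\infty\}}(\log|\sigma\xi|_p)^2 .
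\]
The Cauchy--Schwarz inequality gives $\|\xi\|^2\ge4h(\xi)^2/(|\Sigma|+1)$. So the form vanishes on roots of unity, and is at least $2^{-\Poly}$ elsewhere. The group modulo torsion is therefore a Euclidean lattice. By Minkowski's theorem, the Gram determinant of the given monomials is at least $2^{-\Poly}$ if they are independent. Otherwise it is $0$.

It remains to approximate this determinant to polynomially many bits. By polarization we need only $\|\alpha_i\|^2$ and $\|\alpha_i\alpha_j\|^2$. Each is an average over the roots of a minimal polynomial that can be computed in polynomial time. The term $p=\infty$ is found by numerical root finding, and the others from Newton polygons.
\end{proof}

The leading and constant coefficients of $F$ equal $|r(N-1)|^2$, and we take for $\Sigma$ the prime divisors of this number. If $\tau$ involves another prime, then \eqref{eq:prod} has no solution. Otherwise Lemma \ref{le:test} applies to $\tau$ and the roots of $F$.

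\subsection{Finite groups}
We use the following facts. Parts (i)--(iii) rest on the classification of finite simple groups.

\begin{lemma}\label{le:groups}
In {\rm(i)} and {\rm(ii)}, $T$ is a nonabelian simple subgroup of $S_d$.
\begin{enumerate}
\item[(i)] If $T$ is not alternating, then $|\Aut T|\le d^{O(\log d)}$.
\item[(ii)] For every integer $e\ge1$ there is $\kappa_0$ such that, if $|T|$ is large in terms of $e$, some $g\in T$ with $g^e\ne1$ has at most $d^{\kappa_0}$ images under $\Aut T$.
\item[(iii)] A primitive group of degree at most $d$ has a normal subgroup of index $d^{O(\log d)}$ which is a product, possibly empty, of groups $A_m$ with $m\ge5$.
\item[(iv)] A primitive group with a nonidentity element moving at most $k$ points contains the alternating group, or has degree bounded in terms of $k$.
\item[(v)] In a subgroup of $A_m$ of index at most $I$, every cyclic composition factor has order $O(\log 2I)$.
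\end{enumerate}
\end{lemma}

\begin{proof}
If $T$ is of Lie type and rank $\ell$ over $\mathbb F_Q$, then $d\ge Q^{c\ell}$ for an absolute $c>0$, $|T|\le Q^{O(\ell^2)}$, and $|\mathrm{Out}\,T|=O(\ell\log Q)$ \cite[Chapter 5]{KL}. This gives (i).

For (ii), fix a prime $p>e+4$. If $T$ is alternating, take a $p$-cycle. If $T$ is classical and $\ell>2p$, take the permutation matrix of a $p$-cycle in a subgroup $\mathrm{SL}_p$ of a Levi factor. Then $g-1$ has rank at most $2p$ on the natural module, so $g$ has $Q^{O(p\ell)}$ conjugates. If $\ell\le2p$, then $|\Aut T|\le d^{O(p)}$, and $T$ has elements of order greater than $e$ once $Q$ is large.

Part (iii) follows from \cite[Theorem 6.1]{Ca}, and (iv) is Jordan's theorem \cite[Section 3.3]{DM}. In (v), either $m=O(\log 2I)$, or by \cite[Theorem 5.2A]{DM} the subgroup lies between $A_{m-j}$ and $S_{m-j}\times S_j$ with $j=O(\log 2I)$.
\end{proof}

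We also use that a nonabelian simple section of $S_d$ embeds in $S_d$, and that finite subgroups of $\mathrm{GL}_s(\Q)$ have order bounded in terms of $s$.

\section{Proof of Theorem \ref{th:main}}

Fix $\delta\in(0,1]$. Implied constants, including those in $\polylog N$, may depend on $\delta$. The constant $t=t(\delta)$ is chosen in the proof of Lemma \ref{le:wide}. The exponent in $P$ is chosen last, so that \eqref{eq:AD} holds and $P$ exceeds the finitely many constants that occur. Put
\[
\eta:=L^{-\delta}P^{-2},\qquad \theta:=L^{-\delta}P^{-3}.
\]
Call a root orbit \emph{thin} if $\rho\le\mu/\theta$, and \emph{wide} otherwise. We prove one lemma for each kind, and combine them in a third.

\begin{lemma}\label{le:wide}
There are constants $B,B'\ge2$ depending only on $\delta$ such that every wide orbit $O$ has a $G$-invariant partition into two or more blocks, each of size at most $B$, with the following property. Every minimal normal subgroup of the group induced on the blocks has the form $T_1\times\cdots\times T_k$, where
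\begin{enumerate}
\item[(i)] $T_i\cong A_m$ with $m>2B+6$, and $k\le\mu/\eta$;
\item[(ii)] every block is moved by exactly one $T_i$;
\item[(iii)] $T_i$ acts on the blocks it moves as at most $B'$ copies of its natural action.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h_0:=\mu/d$. Since $d\ge\rho>\mu/\theta$, we have $h_0<\theta$ and $d>P^2$. Also $h_0\le L/d$, so
\begin{equation}\label{eq:light}
h_0^2\le h_0^{1+\delta}<\theta(L/d)^\delta=P^{-3}d^{-\delta}.
\end{equation}

\emph{The blocks.} Write $G_y$ for the stabilizer of $y$. Join $y,y'\in O$ if $|G_yy'|\le\eta/h_0$. This is symmetric, because $|G_yy'|=|G\cdot(y,y')|/d$. The blocks are the connected components of this graph.

Let $s:=\lceil1/\delta\rceil+1$, and suppose a block spans a space of dimension at least $s$. By connectedness it contains independent $y_1,\ldots,y_s$ such that each $y_j$ with $j\ge2$ is joined to a vector in $\spn(y_1,\ldots,y_{j-1})$. The stabilizer of $y_1,\ldots,y_{j-1}$ fixes that vector. Hence
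\[
|G\cdot(y_1,\ldots,y_s)|\,h_0^s\le d(\eta/h_0)^{s-1}h_0^s=\mu\eta^{s-1}\le P^{-2},
\]
contrary to \eqref{eq:AD} if $t\ge s$. So a block is an orbit of a finite linear group of dimension less than $s$ over $\Q$. Its size is at most some $B=B(s)$. Since $d>P^2$, there are several blocks.

\emph{Different blocks are independent.} The tensor $\sum_{y\in O}y\otimes y$ defines a $G$-invariant inner product on the real span of $O$. After scaling, all $y\in O$ are unit vectors and $\sum_{y'\in O}\langle y,y'\rangle^2=d/\rho$. The summand is constant on $G_yy'$. If $y,y'$ lie in different blocks, then
\begin{equation}\label{eq:sub}
|G_yy'|>\eta/h_0>P,
\end{equation}
and therefore $\langle y,y'\rangle^2<\mu/(\rho\eta)<1/P\le t^{-2}$. So any $j\le t$ vectors from different blocks have a strictly diagonally dominant Gram matrix, and are independent. By \eqref{eq:AD} and \eqref{eq:light}, a tuple of $j\le t$ different blocks has an orbit of size at least
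\[
B^{-j}P^{-1}h_0^{-j}>d^{\delta j/2}.
\]
Let $\overline G$ be the group induced on the blocks. We have proved:
\begin{itemize}
\item[$(*)$] If $0<a\le\delta t/2$, a subgroup of index at most $d^a$ in $\overline G$ fixes fewer than $2a/\delta$ blocks.
\end{itemize}

Choose a positive integer $u$ with $2^u>2(3u+1)/\delta$. Put $e:=\lfloor4/\delta\rfloor!$ and $\kappa:=\lceil\kappa_0\rceil+2$, with $\kappa_0$ from Lemma \ref{le:groups}(ii). Put $B':=\lceil4\kappa/\delta\rceil$ and $t:=\max(s,2^u,B')$.

Let $J$ be a minimal normal subgroup of $\overline G$ and $U$ a block. Since $\overline G$ is transitive, $J$ moves $U$. The orbit $JU$ is invariant under the stabilizer of $U$, so \eqref{eq:sub} gives $|JU|>P/B\ge2^u$. If $J$ is nonabelian, it is a product of $k\le d^2$ copies $T_i$ of a simple group $T$. Let $C_0$ be a constant, large in terms of $e$, $B$ and $B'$.

\textbf{Case 1:} $J$ is abelian. Choose $g_1,\ldots,g_u\in J$ such that $\langle g_1,\ldots,g_u\rangle U$ has at least $2^u$ blocks. Suppose $\sigma\in\overline G$ fixes $U,g_1U,\ldots,g_uU$. Then $\sigma g_i\sigma^{-1}$ and $g_i$ are elements of $J$ which agree at $U$, so they agree on $JU$. Hence $\sigma$ fixes every block in $\langle g_1,\ldots,g_u\rangle U$. These $\sigma$ form a subgroup of index at most $d^{u+1}$, contrary to $(*)$.

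\textbf{Case 2:} $|T|\le C_0$. A product of factors $T_i$ is normal in $J$, so a further factor which enlarges the orbit of $U$ at least doubles it. Thus some product of at most $u$ factors gives $U$ an orbit of size at least $2^u$. The elements that centralize these factors and fix $U$ fix this orbit pointwise. They form a subgroup of index at most $d(k|\Aut T|)^u\le d^{3u+1}$, since $|\Aut T|\le P<d$. This again contradicts $(*)$.

\textbf{Case 3:} $|T|>C_0$. By Lemma \ref{le:groups}(ii), some $g\in T_1$ with $g^e\ne1$ has a centralizer of index at most $d^\kappa$ in $\overline G$. Call a cycle of $g$ long if its length exceeds $4/\delta$. Any $j\le\kappa$ cycles of $g$ are fixed pointwise by a subgroup of index at most $d^{\kappa+j}$. By $(*)$ they contain fewer than $4\kappa/\delta$ blocks. So there are fewer than $\kappa$ long cycles, and they contain at most $B'$ blocks. Hence $g^e\neq1$ moves at most $B'$ blocks.

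Consider a nontrivial orbit of $T_1$, and partition it into two or more parts which $T_1$ permutes primitively. By simplicity the action on the parts is faithful. So $g^e$ moves a part, and the parts have size at most $B'$. By Lemma \ref{le:groups}(iv) and the choice of $C_0$, $T_1$ is the alternating group on $m$ parts, with $m>2B+B'+6$. Since $A_{m-1}$ has no proper subgroup of index at most $B'$, the parts are single blocks. There are at most $B'$ nontrivial orbits, because $g^e$ moves a block in each. This proves (iii).

The centralizer of $T_1$ in the symmetric group on its support embeds in $S_{B'}$. So the other $T_i$ act trivially on this support, which proves (ii). The supports form a $G$-invariant partition. By \eqref{eq:sub} each contains more than $\eta/h_0$ vectors, so $k\le dh_0/\eta=\mu/\eta$.
\end{proof}

The next lemma holds for every root orbit, and will be used for the thin ones.

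\begin{lemma}\label{le:thin}
Every nonzero integer combination $v$ of the vectors of a root orbit $O$ satisfies $h(v)\ge\exp(-O(\log^4n))$. Consequently the sums $\sum_{y\in O}a_yy$ with integers $|a_y|\le2N$ take at most $\exp(O(\rho(\log^4n+\log L)))$ values.
\end{lemma}

\begin{proof}
In this proof $G$ denotes the group induced on $O$, which is the Galois group of $\Q(\xi_y:y\in O)$. For $a\in\Z[G]$ let $\|a\|$ be the sum of the absolute values of its coefficients, so that $h(av)\le\|a\|h(v)$.

\emph{Step 1. There is $a\in\Z[G]$ with $av\ne0$ such that $\|a\|$ and $|G\cdot av|$ are at most $\exp(O(\log^3n))$.}

For a subgroup $H\le G$ and a nonzero $w\in\spn O$, put $W:=\Q[H]w$. Let $D$ be the largest dimension of an irreducible constituent of $W\otimes\C$. We claim that one of the following holds:
\begin{itemize}
\item $H$ acts on $W$ through a group of order at most $4n^4$;
\item there are $a\in\Z[H]$ and $H'\le H$, with $aw\neq0$ and with $\|a\|$ and $[H:H']$ at most $n^{O(\log n)}$, such that passing to $(H',aw)$ at least halves $D$ or $\dim W$.
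\end{itemize}
Neither $D$ nor $\dim W$ can increase, and both are at most $n$. Starting from $(G,v)$, we therefore reach the first alternative within $2\log_2n$ rounds, which gives Step 1. To prove the claim, we may assume that $H$ acts faithfully on $W$. It is then a section of $S_n$.

Suppose first that the characters in $W\otimes\C$ of some abelian normal subgroup $A$ do not all have the same kernel. Grouping them by kernel splits $W$ into rational summands, which $H$ permutes. While $w$ has components in several summands, choose $g\in A$ of prime power order $e$ which lies in some, but not all, of the corresponding kernels. Here $e\le2n$, since $\varphi(e)\le n$. The operator $g-1$ vanishes on the summands whose kernel contains $g$, and is invertible on the others. The operator $1+g+\cdots+g^{e-1}$ does the reverse. Apply one that at least halves the total dimension of the summands met by $w$.

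After at most $\log_2n$ such operations, $w$ lies in a single summand. That summand has dimension at most $\frac12\dim W$; if no operation was needed, this holds because all the summands are its translates. Take for $H'$ its stabilizer, which has index at most $n$.

We may now assume that every abelian normal subgroup acts by faithful characters only. Let $Z$ be a maximal one. It is cyclic with $\varphi(|Z|)\le n$, so $|Z|\le2n^2$. If $C_H(Z)=Z$, then $|H|\le|Z|^2\le4n^4$. Otherwise let $E/Z$ be a minimal normal subgroup of $H/Z$ contained in $C_H(Z)/Z$. We use the following observation. For any subgroup $T$, the irreducible representations of $TC_H(T)$ are tensor products. So on the part of $W\otimes\C$ where the constituents of $T$ have dimension at least $2$, those of $C_H(T)$ have dimension at most $D/2$.

If $E/Z$ is abelian, then $Z$ is the centre of $E$, by maximality. Every constituent of $E$ is faithful on $Z$, and so has dimension $[E:Z]^{1/2}\ge2$. Thus $|E|\le2n^4$. Take $a=1$ and $H'=C_H(E)$, of index at most $|\Aut E|\le n^{O(\log n)}$.

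If $E/Z$ is nonabelian, its simple factors lift to at most $n^2$ quasisimple groups, which $H$ permutes. They generate a nontrivial normal subgroup, so one of them, $T$, moves $w$. Unless $T/Z(T)\cong A_m$ with $m\ge8$, take $H'=C_H(T)$ and $a=g-1$, where $g\in T$ moves $w$. Lemma \ref{le:groups}(i) bounds the index. The observation applies, since $T$ is perfect and $aw$ has no $T$-invariant component.

In the remaining case, identify each $3$-cycle of $A_m$ with its lift of order $3$ in $T$. Disjoint $3$-cycles still commute. Choose a maximal family $g_1,\ldots,g_j$ of disjoint $3$-cycles such that $a:=\prod_i(g_i-1)$ does not kill $w$. Then $j\ge1$, and $aw$ is fixed by the group $T'$ generated by the $3$-cycles on the other $m-3j$ letters. Some character of $\langle g_1,\ldots,g_j\rangle$ in $W\otimes\C$ is nontrivial on every $g_i$. Any even number of the $g_i$ can be inverted by a conjugation in $T$ that fixes the others. This produces $2^{j-1}$ different characters, so $2^{j-1}\le n$. Take $H'=T'C_H(T)$, of index at most $2n^2m^{3j}\le n^{O(\log n)}$. The group $T'$ acts trivially on $\Q[H']aw$, so the observation applies again. This proves the claim.

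\emph{Step 2. Roots of unity.} Let $G'$ be the stabilizer of $av$, and $I$ its index. Write $f\,av=[\xi]$, where $\xi$ is a Laurent monomial in the $\xi_y$. The group $G'$ fixes $\xi$ only up to roots of unity. The integers $e$ for which $e[\xi]$ is the class of a $G'$-fixed number form an ideal.

This ideal contains $\mathrm{lcm}(1,\ldots,d)$, as one sees by averaging the exponents of $\xi$ over $G'$. It also contains $|G'\xi|$, as one sees by taking the product of the orbit. The group $G'$ acts on this orbit by affine maps of a cyclic group of roots of unity, hence through a solvable group. So each prime dividing $|G'\xi|$ is the order of a cyclic composition factor of $G'$. If there are $\nu$ such primes, the ideal contains a positive integer $e\le d^\nu$.

We show that $\nu=O(\log^3n)$. A maximal chain of block systems for the transitive group $G$ gives at most $\log_2n$ primitive groups, and every composition factor of $G$ is a composition factor of one of them. By Lemma \ref{le:groups}(iii), only $O(\log^3n)$ primes divide the order of a composition factor of $G$ that is not an $A_m$ with $m\ge5$. Intersecting a composition series of $G$ with $G'$ gives a subnormal series of $G'$. Its factors are subgroups of index at most $I$ in the composition factors of $G$. Lemma \ref{le:groups}(v) now gives $\nu=O(\log^3n+\log2I)=O(\log^3n)$.

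Thus $ef\,av\ne0$ is the class of a number of degree at most $I$. Hence $ef\|a\|h(v)\gg I^{-2}$, which is the required bound.

Finally, $h$ extends to a norm on the real span of $O$, being a weighted $\ell^1$ norm in the logarithmic embedding used in Lemma \ref{le:test}. The sums in the statement have height at most $2NL$, so a volume comparison in dimension $\rho$ bounds their number.
\end{proof}

We now organize the wide orbits. Let $\Omega=\Omega_1$ be their union. If $\Omega_\lambda$ is nonempty, choose a minimal normal subgroup $J$ of the group induced by $G$ on all blocks in $\Omega_\lambda$. On the blocks of each root orbit, $J$ acts either trivially or faithfully, and in the second case Lemma \ref{le:wide} applies to its image. The orbits of the second kind form \emph{level} $\lambda$. The others form $\Omega_{\lambda+1}$.

Write $J=T_1\times\cdots\times T_k$ with $T_i\cong A_m$. The union of the blocks moved by one $T_i$ is a \emph{cluster}. Within it, the union of the blocks with a given stabilizer in $T_i$ is a \emph{cell}. A cluster consists of $m$ cells, on which $T_i$ acts naturally. A cell has at most $BB'$ vectors from each root orbit, and the cells form a $G$-invariant partition of $\Omega$. If $q_\Gamma$ is the number of root orbits meeting the cluster $\Gamma$, then Lemma \ref{le:wide}(i) gives
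\begin{equation}\label{eq:clusters}
\sum_\Gamma q_\Gamma\le L/\eta .
\end{equation}

Fix a prime $p$ with $B<p\le2B$. Let $\pi$ be a $p$-cycle on the cells of a cluster $\Gamma$ of level $\lambda$. Lift $\pi\in T_i$ to $G$, and raise the lift to a power that is divisible by $B!$ and congruent to $1$ modulo $p$. The resulting element $\sigma_\pi$ induces $\pi$, and \emph{fixes every vector of $\Omega_\lambda$ outside the $p$ cells moved by $\pi$}. Let $H_\Gamma$ be the group generated by these elements $\sigma_\pi$. It is transitive on the cells of $\Gamma$, so it has at most $BB'q_\Gamma$ orbits on $\Gamma$.

\begin{lemma}\label{le:count}
Let $\Omega_0$ be the union of the thin orbits. Let $Y\subset\Omega$ consist of levels $1,\ldots,\lambda-1$ and some cells of level $\lambda$. Then every coset of $\spn(\Omega\setminus Y)$ contains at most $\exp(L^{1+2\delta}\polylog N)$ vectors of the form
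\[
\sum_{y\in\Omega_0\cup Y}a_yy,\qquad a_y\in\Z,\quad|a_y|\le2N.
\]
\end{lemma}

\begin{proof}
In each cluster, mark $p+1$ of the cells that lie in $Y$, or all of them if there are fewer. The \emph{signature} of a family $(a_y)$ consists of
\begin{enumerate}
\item the vector $\sum_{y\in\Omega_0}a_yy$;
\item the coefficients $a_y$ on the marked cells;
\item for each cluster $\Gamma$ and each $H_\Gamma$-orbit in $\Gamma$, the sum of the $a_y$ over the part of that orbit in $Y$.
\end{enumerate}
The dimensions $\rho$ of the thin orbits add up to at most $L/\theta$. By Lemma \ref{le:thin}, item (1) takes at most $\exp(L^{1+2\delta}\polylog N)$ values. By \eqref{eq:clusters}, items (2) and (3) consist of $O(L/\eta)$ integers of size $O(N^2)$. It therefore suffices to show that two families $a,a'$ with the same signature, whose sums lie in the same coset, have the same sum.

Put $z_y:=a_y-a'_y$ for $y\in Y$. By the hypothesis and item (1), there are rational $z_y$ for $y\in\Omega\setminus Y$ such that $\sum_{y\in\Omega}z_yy=0$. We prove by induction on the level $l\le\lambda$ that every cluster $\Gamma$ of level $l$ satisfies
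\[
v_\Gamma:=\sum_{y\in\Gamma\cap Y}z_yy=0 .
\]
The earlier levels lie in $Y$ and contribute zero, so
\begin{equation}\label{eq:rel}
\sum_{y\in\Omega_l}z_yy=0 .
\end{equation}
Since $z$ vanishes on marked cells, we may assume that $\Gamma$ has $p+1$ marked cells.

Let $\Delta\subset\Gamma\cap Y$ be an unmarked cell, and put $v_\Delta:=\sum_{y\in\Delta}z_yy$. Given a marked cell $\Delta'$ of $\Gamma$, choose a $p$-cycle $\pi$ which sends $\Delta$ to $\Delta'$ and moves only $\Delta$ and marked cells. Applying $\sigma_\pi-1$ to \eqref{eq:rel} gives $v_\Delta=\sigma_\pi v_\Delta\in\spn\Delta'$. So $v_\Delta$ lies in the span of each marked cell of $\Gamma$. Every generator of $H_\Gamma$ fixes one of these $p+1$ cells pointwise, and therefore fixes $v_\Delta$.

It follows that $v_\Gamma$ equals its average over $H_\Gamma$. The average of a vector $y$ depends only on its $H_\Gamma$-orbit, so the average of $v_\Gamma$ is zero by item (3).
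\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Factor $|r(N-1)|^2\le e^L$ by trial division, so that Lemma \ref{le:test} is available. For any ordering $u_1,\ldots,u_k$ of the numbers in \eqref{eq:prod}, consider the following procedure.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Put $\mathcal S_0:=\{0\}$.
\item For $j=1,\ldots,k$ compute
\[
\mathcal S_j:=\{w\pm[u_j]:w\in\mathcal S_{j-1}\}\cap\big([\tau]+\spn([u_{j+1}],\ldots,[u_k])\big),
\]
storing one sequence of signs for each element.
\item If $[\tau]\in\mathcal S_k$, return its signs. Otherwise report that there is no solution.
\end{enumerate}
\medskip

No partial sum that extends to a solution is discarded, so the answer is correct for every ordering. Equality in $V$ and membership in a span are decided by Lemma \ref{le:test}. The time is thus polynomial in the input length and $\max_j|\mathcal S_j|$.

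\emph{A good ordering exists.} Assign each root of a wide factor to the cell of its class. The roots $\gamma_j$ and $\overline{\gamma_j}$ belong to the same factor, and complex conjugation permutes the cells. List first the $u_j$ from thin factors, and then those from levels $1,2,\ldots$ in turn. Within a level, list consecutively all $u_j$ for which $\gamma_j$ and $\overline{\gamma_j}$ lie in a given pair of conjugate cells, which may coincide.

During the thin stage, $|\mathcal S_j|$ is at most the number of values of item (1) above. After a pair of cells is completed, let $Y$ consist of the earlier levels and the completed cells of the current level. All remaining $[u_i]$ lie in $\spn(\Omega\setminus Y)$, so Lemma \ref{le:count} bounds $|\mathcal S_j|$. A pair of cells has at most $2BB'q$ vectors, so while it is being processed the bound grows by a factor of at most $(4N+1)^{2BB'q}$. Since $q\le LP$, this ordering satisfies
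\[
\max_j|\mathcal S_j|\le\exp(L^{1+2\delta}\polylog N).
\]

\emph{A good ordering can be found.} We need only the level of each factor, with thin factors at level $0$, and the partition of the roots into cells. We take the roots of thin factors as singletons. There are at most $(q+1)^q$ assignments of levels.

The partition is a $G$-invariant equivalence relation on the roots of the $q$ factors. Any such relation is generated by at most $q(1+\log_2n)$ $G$-orbits of pairs of roots. Indeed, within one factor each new generating orbit at least doubles the size of the classes, and fewer than $q$ further orbits link the different factors. The $G$-orbits of pairs $(\alpha,\alpha')$ are computable in polynomial time: choose an integer $c\le n^4$ for which the numbers $\alpha+c\alpha'$ are distinct, and compare their minimal polynomials.

Hence we can list $\exp(L\polylog N)$ orderings, one of which is good. Run Algorithm 1 on all of them in turn, one step at a time, and accept the first answer. Then compute $\vx$ from Lemma \ref{le:BP}. Replacing $\delta$ by $\delta/2$ completes the proof.
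\end{proof}

\section{Proof of Theorem \ref{th:np}}

A certificate of solvability consists of the prime factorization of $|r(N-1)|^2$ and the signs $e_j$. The positive number $\tau^{-1}\prod_ju_j^{e_j}$ equals $1$ exactly when it is a root of unity, and Lemma \ref{le:test} checks this in polynomial time. So the decision problem is in $\mathcal{NP}$. If $\mathcal P=\mathcal{NP}$, a certificate can be found in polynomial time. Lemma \ref{le:BP} then gives a $2^{-k}$-approximation to one fixed solution in time $\Poly(N,L,b,k)$. These approximations form a linear algorithm in the sense of \cite{HX}.

For the lower bounds we use a variant of the reduction in \cite{HX}. Take an instance of Exact Cover with nonempty sets $A_1,\ldots,A_{N-1}$ whose union is the ground set, and put $s:=\sum_j|A_j|$. Label the ground set with the smallest primes. Let $a_j$ be the product of the labels in $A_j$, let $x_0$ be the product of all labels, and put
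\[
R(\omega):=\prod_{j=1}^{N-1}|e^{i\omega}+a_j|^2 .
\]
By Lemma \ref{le:BP}, the signals with this intensity and a positive first entry are the coefficient vectors of
\[
\prod_{j\in\Lambda}(a_jz+1)\prod_{j\notin\Lambda}(z+a_j),\qquad\Lambda\subset\{1,\ldots,N-1\}.
\]
The first entry is $\prod_{j\in\Lambda}a_j$. It equals $x_0$ exactly when $\Lambda$ is an exact cover, which proves (i). The solutions here are integer vectors, so an approximate solution can be rounded and checked. The hardness therefore persists for algorithms that are only required to work on solvable instances.

These instances have $N\le s+1$ and $L,b=O(s\log s)$. An exponent less than $1$ in Theorem \ref{th:main} would thus solve Exact Cover in time $2^{o(s)}$. The usual reduction from 3-SAT to Exact Cover has $s$ linear in the length of the formula. By the sparsification lemma \cite{IPZ}, this contradicts the Exponential Time Hypothesis and proves (ii). \qed

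\section{Discussions}

Up to factors $L^{\delta}$ and $\polylog N$ in the exponent, the cost of Fourier phase retrieval with a known first entry is at most exponential in the bit length of the data, however long the signal is. The large numbers in the reduction of Huang and Xu are therefore unavoidable under standard assumptions. The constants in our algorithm are very large, and we do not propose it for practical use.

Two questions remain. The first is whether there is a pseudo-polynomial algorithm, with time $2^{O(L)}\Poly(N)$. Our method loses powers of $\log N$ already in the bound $q\le LP$, and removing them there is Lehmer's problem. The second concerns data that no signal fits exactly. Our arguments use exact multiplicative relations, and they do not decide whether minimizing a loss function on such data is NP-hard in the strong sense.

\end{document}
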